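# Augmenting Graphs of Bounded Treewidth to Minimize the Radius: The Exact Exponent under SETH

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how fast one can add $k$ edges to an $n$-vertex metric graph of treewidth at most $t$ so that its radius becomes as small as possible. For fixed $t$, Gudmundsson, Sha and Yao gave an $O(k^2n^{2t+4})$ time algorithm. We prove that for every fixed $t\geqslant 4$ and $\epsilon>0$ there is no $k^{O(1)}n^{t-\epsilon}$ time algorithm, unless the Strong Exponential Time Hypothesis (SETH) fails.

We match this with an $n^t\operatorname{polylog} n$ time algorithm for every fixed $t\geqslant 3$ and arbitrary $k$. Both results hold with exponent $t-1$ when the center is prescribed, and also for the $k$-center problem on edge-weighted graphs.

**Keywords and phrases** graph augmentation, radius, treewidth, $k$-center, fine-grained complexity

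## 1 Introduction

This paper concerns the time needed to find $k$ new edges that minimize the radius of a graph of bounded treewidth.

A *metric graph* $G=(V,E,\ell)$ is an undirected graph on $n$ vertices with a non-negative weight $\ell(u,v)$ for every pair of vertices, where $\ell$ satisfies the triangle inequality. A *shortcut* is a pair that is not in $E$. We write $d(u,v)$ for the shortest-path distance in $G$. The *eccentricity* of $s$ is $\max_v d(s,v)$, and the *radius* is the least eccentricity. Gudmundsson, Sha and Yao [5] introduced the following problem.

- PROBLEM: Metric Bounded Cost Minimum Radius Edge Addition (metric BCMR)
- INPUT: A metric graph $G$ and an integer $k$.
- GOAL: Find at most $k$ shortcuts whose insertion minimizes the radius.

In the variant GAEM [5], a vertex $s$ is given and its eccentricity is to be minimized. In the *$k$-center problem* we choose $k$ vertices of an edge-weighted graph, minimizing the largest distance from a vertex to its nearest chosen vertex.

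### Related results

For metric BCMR, Gudmundsson, Sha and Yao [5] gave a 3-approximation on general graphs and an exact $O(n^3\log n)$ time algorithm on trees. For fixed treewidth $t$, they solve GAEM in $O(k^2n^{2t+3})$ time and metric BCMR in $O(k^2n^{2t+4})$ time. They give no lower bound for this case.

Algorithms for location problems on graphs of bounded treewidth go back at least to Granot and Skorin-Kapov [4]. The standard approach guesses which center serves each vertex of a bag and takes $n^{t+O(1)}$ time.

The closest lower bounds concern $k$-center. On unweighted graphs, Borradaile and Le [2] decide whether radius $r$ is achievable in $O((2r+1)^t n)$ time, and show that for fixed $r$ the base is optimal under SETH. On edge-weighted graphs, Katsikarelis, Lampis and Paschos [7] exclude time $n^{o(\mathrm{vc}+k)}$ under the Exponential Time Hypothesis, where vc is the vertex cover number. Feldmann and Marx [3] prove W[1]-hardness on planar graphs with $k$ and the pathwidth among the parameters. All these bounds let the width grow, so they do not determine the exponent for any fixed $t$.

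### Our results

SETH [6] states that for every $\delta>0$ there is a $q$ such that $q$-SAT on $\nu$ variables cannot be solved in $O(2^{(1-\delta)\nu})$ time. Throughout, $t$ is a constant and $\tilde O$ hides a factor $\log^{O(t)}n$. Reading, adding and comparing weights takes constant time. For graphs of treewidth at most $t$ we prove the following.

1. Let $t\geqslant4$ and $\epsilon>0$. Under SETH, metric BCMR has no $k^{O(1)}n^{t-\epsilon}$ time algorithm, and GAEM and $k$-center have no $k^{O(1)}n^{t-1-\epsilon}$ time algorithm (Theorem 7).
2. Let $t\geqslant3$. Metric BCMR can be solved in $\tilde O(n^t)$ time, and GAEM and $k$-center in $\tilde O(n^{t-1})$ time (Theorem 12).

At treewidth 4, for example, the exponent of $n$ for metric BCMR drops from 12 to 4, and under SETH it can drop no further. We do not determine the exponent for $t\leqslant3$.

The lower bound stores one number at each of $t$ vertices. Distances can only certify that a number is large enough, so we fix the sum of the numbers, which leaves $t-1$ of them free. The choice of the center supplies one more. The main gadget adds two numbers using near-linear size and treewidth four.

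The algorithm must be faster than writing down a table of size $n^{t-1}$ for each of $n$ bags. We show that all but $\tilde O(n^{t-1})$ table entries can be inherited from a child, and that inherited entries rarely need an individual update.

### Paper organization

Section 2 restates the problems in terms of covering by balls. Section 3 proves the lower bound and Section 4 gives the algorithm. Two proofs are deferred to the appendices.

## 2 From shortcuts to balls

▶ **Lemma 1** ([5, Lemma 1]). *Every* GAEM *instance has an optimal solution in which all shortcuts have $s$ as an endpoint.*

An instance of *Ball Cover* consists of a graph with non-negative edge weights, a set $Z\subseteq V$ of *clients*, and radii $r(u)\geqslant0$ with
$$|r(u)-r(v)|\leqslant d(u,v)\quad\text{for all }u,v\in V.\tag{1}$$
For $S\subseteq V$ put
$$\sigma_S(v)=\max_{u\in S}\,\bigl(r(u)-d(u,v)\bigr),$$
with $\sigma_\emptyset=-\infty$. By (1), $\sigma_S(v)\leqslant r(v)$. The set $S$ *covers* $z$ if $\sigma_S(z)\geqslant0$, and it is a *cover* if it covers every client. The goal is to find a smallest cover. The decision version of $k$-center is the case where $Z=V$ and $r$ is constant.

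In GAEM, no eccentricity below $\max_u\ell(s,u)$ is achievable. The remaining targets are handled by the next lemma.

▶ **Lemma 2.** *Let $D\geqslant\max_u\ell(s,u)$, let $r(u)=D-\ell(s,u)$, and let $Z=\{z: d(s,z)>D\}$. The eccentricity of $s$ can be made at most $D$ with at most $k$ shortcuts if and only if there is a cover of size at most $k$.*

**Proof.** The triangle inequality gives (1). After joining $s$ to the vertices of $S$, the distance from $s$ to $z$ is the smaller of $d(s,z)$ and $D-\sigma_S(z)$. Neither $s$ nor a neighbor of $s$ covers a client, so a minimal cover gives only true shortcuts. The claim now follows from Lemma 1. ◀

## 3 The lower bound

We reduce from $q$-SAT. Splitting the variables into blocks and listing the assignments of each block follows Pătraşcu and Williams [8]. Forcing a choice with guard vertices and encoding it in edge weights is also a known device; see [7].

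### 3.1 Port systems

A *port system* consists of selectors and tests.

- A *selector* has a nonempty set of *options* and between one and three *ports* of its own. Each option assigns an integer value to each of these ports.
- A *test* is a disjunction of at most three inequalities $p\geqslant\theta$ on distinct ports, with integer thresholds $\theta$.

We use the same symbol for a port and its value. Some selectors may be *boosted*, which adds 1 to the values of their ports. The system is *satisfiable* if one option can be chosen from every selector so that all tests hold.

Let $k$ be the number of selectors. Choose an integer $A$ that exceeds the absolute value of every threshold and every unboosted port value, and put $R=20A$. The graph $H$ has a vertex for every option, port and test, and a *guard* and a *leaf* for every selector. Its edges are as follows.

- A guard is joined to the leaf and to all options of its selector, with weight $10A$.
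- An option that assigns the unboosted value $a$ to a port is joined to that port with weight $16A-a$.
- A test containing $p\geqslant\theta$ is joined to $p$ with weight $4A+\theta$.

The graph does not depend on which selectors are boosted. Let $\beta(u)=1$ if $u$ is an option of a boosted selector, and $\beta(u)=0$ otherwise.

▶ **Lemma 3.** *The system is satisfiable if and only if at most $k$ vertices, with radii $r(u)=R+\beta(u)$, cover all of $H$.*

**Proof.** Every radius is at most $21A$, every edge has weight above $3A$, and every option–port edge has weight above $15A$. An option covers the guard, leaf, options and ports of its selector.

Consider a path from an option to a test. If it starts through the guard, its weight exceeds $35A$. If it starts through a port and has at least three edges, its weight exceeds $21A$. The only remaining form is option–port–test, with weight $R-a+\theta$. This is at most $R+\beta$ exactly when $a+\beta\geqslant\theta$. Hence an option covers precisely the tests that it makes true, and a satisfying choice gives a cover of size $k$.

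Conversely, a leaf can be covered only by itself, its guard, or an option of its selector. A cover of size at most $k$ therefore consists of one such vertex per selector. Guards and leaves are at distance above $25A$ from all tests. Replacing them by arbitrary options gives a satisfying choice. ◀

### 3.2 Adding two numbers

Let $U=2^\lambda$. Every port will have a *range*, which is an interval of integers in $[-U,U]$ containing all its possible values. A condition on ports is *monotone* if it stays true when values increase within their ranges.

A monotone condition on ports $p_1,\dots,p_j$, where $j\leqslant3$, can be expressed by tests. For every tuple $a=(a_1,\dots,a_{j-1})$ from the first $j-1$ ranges, let $\theta(a)$ be the least value of $p_j$ that satisfies the condition together with $a$. Put $\theta(a)=U+1$ if there is no such value. Add the test
$$p_1\geqslant a_1+1\ \vee\ \dots\ \vee\ p_{j-1}\geqslant a_{j-1}+1\ \vee\ p_j\geqslant\theta(a).$$
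By monotonicity, the condition implies all these tests. In the other direction, the test for the actual values of $p_1,\dots,p_{j-1}$ implies the condition. Thus $O(U)$ tests suffice for two ports, and also for three ports if the first has range $\{0,1\}$.

Expressing an addition directly would take $\Theta(U^2)$ tests and halve our exponent. We instead move one summand to the other, one binary digit at a time.

An *adder* has input ports $p$ and $y$, where $y$ is non-negative, and a nondecreasing function $f$ from the range of $p$ to $\{0,\dots,U-1\}$. For each $j=\lambda-1,\dots,0$ it has two selectors.

- The first has options $(h,l)\in\{0,1\}\times\{0,\dots,2^j-1\}$. Its ports $h_j,l_j,e_j$ get the values $h$, $l$ and $-(2^jh+l)$.
- The second has options $a\in\{0,\dots,U-1\}$. Its ports $y_j,\bar y_j$ get the values $a$ and $-a$.

Reading $l_\lambda$ as $f(p)$ and $y_\lambda$ as $y$, we impose the monotone conditions
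$$l_{j+1}+e_j\geqslant0\qquad\text{and}\qquad 2^jh_j+y_{j+1}+\bar y_j\geqslant0.\tag{2}$$
The *output* of the adder is $y_0$.

▶ **Lemma 4.** *An adder has $O(\lambda)$ selectors and $O(\lambda U)$ options and tests. Its tests imply $y_0\leqslant y+f(p)$. If $y+f(p)<U$, they can be satisfied with $y_0=y+f(p)$.*

**Proof.** The size bounds follow from the discussion above. The conditions (2) say that $2^jh_j+l_j\leqslant l_{j+1}$ and $y_j\leqslant y_{j+1}+2^jh_j$. Hence $y_j+l_j\leqslant y_{j+1}+l_{j+1}$, and $l_0=0$ gives the inequality. For equality, let the $h_j$ be the binary digits of $f(p)$ and make all conditions in (2) tight. ◀

### 3.3 Encoding a formula

Fix $t\geqslant4$. Let $\Phi$ be a $q$-CNF formula with $\nu$ variables and $O(\nu^q)$ distinct clauses. We take $g=t$ for metric BCMR, and $g=t-1$ for GAEM and $k$-center. Split the variables into $g$ blocks of size at most $\lceil\nu/g\rceil$. If $g=t-1$, let block $t$ be empty.

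A non-negative integer $x$ encodes an assignment to a block by its lowest bits. Let $\mathrm{sat}_{C,i}(x)$ be 1 if this assignment to block $i$ makes a literal of clause $C$ true, and 0 otherwise. Put $N=2^{\lceil\nu/g\rceil}$ and $M=tN$. Let $U$ be the least power of two above $t(M+2)$.

There are $t$ *main selectors*. The $i$th has options $a\in\{0,\dots,M\}$, and ports $x_i,\bar x_i$ with values $a$ and $M-a$.

A *chain* is specified by ports $p_1,\dots,p_t$, functions $f_1,\dots,f_t$ and a target $T$. It has three parts.

- A *start selector* has a single option and a single port $z_0$, with value 0 and range $\{0,1\}$.
- For $i=1,\dots,t$, an adder has inputs $p_i$ and $z_{i-1}$ and function $f_i$. We call its output $z_i$.
- A final test requires $z_t\geqslant T$.

We build one *balance chain*, with $p_i=\bar x_i$, identity functions and $T=(t-1)M$. For every clause $C$ we build a chain with $p_i=x_i$, target $T=M+1$, and
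$$f_i(x)=x+\mathrm{sat}_{C,i}(x)\quad(i<t),\qquad f_t(x)=x.$$
These functions are nondecreasing, because $\mathrm{sat}_{C,i}$ takes only the values 0 and 1.

▶ **Lemma 5.** *Let $\mathcal C$ be a set of clauses, and boost exactly the start selectors of their chains. The system is satisfiable if and only if some assignment to the first $t-1$ blocks satisfies all clauses outside $\mathcal C$.*

**Proof.** Every sum $z_0+\sum_i f_i(p_i)$ is below $U$. By Lemma 4, once the main options are chosen, a chain can be satisfied exactly when this sum is at least $T$. Different chains can be satisfied independently. The balance chain therefore says $\sum_i x_i\leqslant M$, and the chain of $C$ says
$$[C\in\mathcal C]+\sum_{i=1}^{t}x_i+\sum_{i=1}^{t-1}\mathrm{sat}_{C,i}(x_i)\geqslant M+1.$$
If these inequalities hold, then $x_1,\dots,x_{t-1}$ encode an assignment satisfying all clauses outside $\mathcal C$. Conversely, encode such an assignment by $x_1,\dots,x_{t-1}<N$ and take $x_t=M-\sum_{i<t}x_i$. ◀

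The graph $H$ of this system is connected. For fixed $q$ and $t$ it has $N\nu^{O(1)}$ vertices and edges, and $k=\nu^{O(1)}$. The next lemma is proved in Appendix A.

▶ **Lemma 6.** *The treewidth of $H$ is at most $t$.*

### 3.4 Choosing the center

The choice of the center will assign the last block.

▶ **Theorem 7.** *Assume SETH, and fix $t\geqslant4$ and $\epsilon>0$. On graphs of treewidth at most $t$, metric* BCMR *cannot be solved in $k^{O(1)}n^{t-\epsilon}$ time, and* GAEM *and $k$-center cannot be solved in $k^{O(1)}n^{t-1-\epsilon}$ time. This holds even for connected graphs with integer weights polynomial in $n$.*

**Proof.** For $0\leqslant j<N$, let $\beta_j$ be the function $\beta$ obtained by boosting the start selectors of the clauses with $\mathrm{sat}_{C,t}(j)=1$. Let $W$ be the diameter of $H$ plus $R+2$. Add vertices $s_0,\dots,s_{N-1}$ and $w$. For $u,v\in V(H)$ and $i\neq j$, define
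$$\ell(u,v)=d_H(u,v),\qquad \ell(s_i,s_j)=1,\qquad \ell(s_j,u)=W-\beta_j(u),$$
$$\ell(w,s_j)=W,\qquad \ell(w,u)=2W-1.$$

This is a metric. Triangles inside $H$ or inside $\{s_0,\dots,s_{N-1}\}$ are immediate. A triangle $w,s_j,u$ has sides $W$, $W-\beta_j(u)$ and $2W-1$. Every other triangle has one side in $[1,W]$, and two sides that are at least $W-1$ and differ by at most 1.

The graph $G$ has the edges of $H$, the edges $s_0s_j$ for $j>0$, the edge $s_0w$, and one edge from $w$ to $H$. We have attached a tree to $H$, so the treewidth is still at most $t$. Distances within $H$ are unchanged.

Take the target $D=W+R<2W-1$. Since $\ell(w,u)>D$ for all $u\in V(H)$, only a vertex $s_j$ can reach eccentricity at most $D$. Apply Lemma 2 with $s=s_j$. The clients are exactly the vertices of $H$, and these have radii $R+\beta_j(u)$. The added vertices have radius at most $D$ and cover no client. By Lemmas 3 and 5, $s_j$ can reach eccentricity at most $D$ with $k$ shortcuts if and only if assignment $j$ of block $t$ extends to a satisfying assignment of $\Phi$.

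For $g=t$, the metric BCMR instance therefore decides $\Phi$. For $g=t-1$ nothing is boosted, so $\Phi$ is decided both by GAEM with $s=s_0$ and by $k$-center on $H$ with target $R$.

In each case $n=2^{\nu/g}\nu^{O(1)}$ and $k=\nu^{O(1)}$. The instance, including the full table of $\ell$, can be built in $n^2\nu^{O(1)}$ time. We may assume $\epsilon\leqslant1$, so $g-\epsilon\geqslant2$. A $k^{O(1)}n^{g-\epsilon}$ time algorithm would then solve $q$-SAT in $2^{(1-\epsilon/g)\nu}\nu^{O(1)}$ time for every $q$, contradicting SETH. ◀

## 4 A matching algorithm

We solve Ball Cover in $\tilde O(n^{t-1})$ time for $t\geqslant3$. Components can be treated separately, so assume that the graph is connected and has a client. It has $O(n)$ edges, so we can compute all distances in $O(n^2\log n)$ time.

### 4.1 The decomposition

Add a clique of $t$ new non-client vertices, all adjacent to one old vertex and with the same radius as that vertex. Give the new edges a weight larger than every radius. The new vertices cover no client, and the treewidth remains at most $t$.

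Complete the graph to a $t$-tree, using a tree decomposition computed by [1]. The completion is used only to decompose the graph and does not affect $d$. A $t$-tree can be grown from any of its $t$-cliques by repeatedly joining a new vertex to an existing $t$-clique. We grow it from the added clique.

This gives a rooted tree with $O(n)$ nodes. Each node $i$ has a *boundary* $B_i$ of $t$ vertices and a nonempty *interior* $V_i$ disjoint from it. Every path leaving $V_i$ meets $B_i$. The boundary of the root is the added clique, and its interior is the original vertex set. There are two kinds of nodes.

1. A *pivot node* represents joining a vertex $v$, its *pivot*, to $B_i$. Its bag is $X_i=B_i\cup\{v\}$. It has between 0 and $t$ children, with boundaries $X_i\setminus\{b\}$ for distinct $b\in B_i$. Its interior is the disjoint union of $\{v\}$ and the children's interiors.
2. A *join node* combines two parts grown on the same clique. Its bag is $X_i=B_i$. It has two children with boundary $B_i$, and its interior is the disjoint union of theirs.

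One child $h$ with largest interior is called *heavy*, and the others are *light*. Put $\Lambda_i=V_i\setminus V_h$, or $\Lambda_i=V_i$ at a leaf. Passing from a light child to its parent at least doubles the interior. As in the heavy path decomposition [9], this gives
$$\sum_i|\Lambda_i|=O(n\log n).\tag{3}$$

For the analysis, fix a smallest cover $S^*$. Write $\sigma=\sigma_{S^*}$ and $k_i=|S^*\cap V_i|$. Let $a(b)$ be the first vertex $u\in S^*$, in a fixed order, that maximizes $r(u)-d(u,b)$.

▶ **Lemma 8.**

*(a) If $b'$ lies on a shortest path from $a(b)$ to $b$, then $a(b')=a(b)$ and $\sigma(b)=\sigma(b')-d(b,b')$.*

*(b) If $S\subseteq V$ and $S\cup B_i$ covers the clients in $V_i$, then $k_i\leqslant|S|+t$.*

**Proof.** (a) Using $a(b)$ gives $\sigma(b')\geqslant\sigma(b)+d(b,b')$, and using $a(b')$ gives $\sigma(b)\geqslant\sigma(b')-d(b,b')$. So equality holds, and both vertices attain both maxima. The fixed order makes them equal.

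(b) Suppose $u\in V_i$ covers a client outside $V_i$. A shortest path between them meets some $b\in B_i$, and $b$ covers that client by (1). Hence $(S^*\setminus V_i)\cup S\cup B_i$ is a cover, and its size is at least $|S^*|$. ◀

### 4.2 Records and patterns

A *record* at node $i$ is a triple $(O,x,\kappa)$, where $O\subseteq B_i$, $x\in(\mathbb R\cup\{-\infty\})^{B_i}$, and $\kappa$ is an integer *cost*. The entry $x_b$ is an *offer* if $b\in O$ and a *request* otherwise.

The record is *valid* if $x_b\leqslant r(b)$ for all $b$, and there is a *witness* $S\subseteq V_i$ with $|S|\leqslant\kappa$ such that:

- $\sigma_S(b)\geqslant x_b$ for every $b\in O$;
- every client $z\in V_i$ is covered by $S$ or has $d(b,z)\leqslant x_b$ for some $b\in B_i\setminus O$.

A valid record is *good* if $O=\{b\in B_i:a(b)\in V_i\}$, every offer $x_b$ is at least $\sigma(b)$, every request $x_b$ is at most $\sigma(b)$, and $\kappa\leqslant k_i$.

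Working bottom-up, we maintain a set $\mathcal R_i$ of valid records that contains a good one. At the root no request reaches a client, so the witness of a cheapest record is a smallest cover.

**Queries.** To *round* a valid record at node $c$, raise each offer $x_b$ to the nearest value in $\{-\infty\}\cup\{r(u)-d(u,b):u\in V_c\}$. Lower each request $x_b$ to the nearest value in $\{-\infty\}\cup\{d(u,b):u\in V_c\}$. The rounded record is valid with the same witness.

The query $Q_c(O,y,\kappa)$ asks whether $\mathcal R_c$ has a record with set $O$ and cost at most $\kappa$, whose rounded offers are at least the corresponding entries of $y$, and whose rounded requests are at most those entries.

Let $m_c$ be the least cost in $\mathcal R_c$. Any witness together with $B_c$ covers the clients in $V_c$. Lemma 8(b) and the presence of a good record therefore give $m_c\leqslant k_c\leqslant m_c+t$.

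**Patterns.** Fix a node $i$, and let $v$ be its pivot if it has one. A *pattern* gives every child $c$ a budget $\kappa_c\in\{m_c,\dots,m_c+t\}$. It also gives every $b\in X_i$ one of four roles:

1. *supplied* by a child $c$ with $b\in B_c$;
2. *opened*, which is allowed only for $b=v$;
3. *requested*, which is allowed only for $b\in B_i$;
4. a *copy* of another vertex $b'$. This is allowed if $b'$ is opened, if $b'$ is supplied by $c$ and $b\notin B_c$, or if $b'$ is requested and $b=v$.

Vertices with roles 1–3 are *primary*. There are $O(1)$ patterns. Let $O_c$ be the set of vertices supplied by $c$. A vector $x$ on $X_i$ is *feasible* for the pattern if:

- $x_b=x_{b'}-d(b,b')$ whenever $b$ is a copy of $b'$;
- $Q_c(O_c,x|_{B_c},\kappa_c)$ holds for every child $c$;
- $x_v\leqslant r(v)$ if $v$ is opened, and $x_v\geqslant0$ if $v$ is a client.

A feasible vector *yields* a record with vector $x|_{B_i}$. Its set $O$ consists of the vertices of $B_i$ that are not requested. Its cost is $\sum_c\kappa_c$, plus 1 if $v$ is opened. We discard the record if some request $x_b$ exceeds $r(b)$.

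▶ **Lemma 9.** *A record yielded in this way and not discarded is valid. This holds for arbitrary budgets $\kappa_c$.*

**Proof.** Let $S$ be the union of the witnesses of records answering the queries, together with $v$ if it is opened. If $b$ is supplied, opened, or a copy of such a vertex, then $x_b\leqslant\sigma_S(b)\leqslant r(b)$. This accounts for all offers. Every other $b\in X_i$ has $x_b=x_{b'}-d(b,b')$ for a requested $b'$, possibly $b'=b$.

A client $z\in V_i$ that no child's witness covers has $d(b,z)\leqslant x_b$ for some $b\in X_i$. By the triangle inequality, either $S$ covers $z$, or $d(b',z)\leqslant x_{b'}$ for a requested $b'$. ◀

### 4.3 The dynamic programming step

We regard the primary entries of $x$ as variables, and let copies change with them. A supplied or opened variable has one *supplier condition*, namely its child's query or $x_v\leqslant r(v)$. Increasing the variable can violate only this condition, and decreasing it cannot violate this condition. Increasing a requested variable violates nothing.

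To *tighten* a supplied or opened variable, give it the largest value that its supplier condition allows. To tighten a requested variable, give it the least value for which $x$ is feasible. The other variables stay fixed. For $Y\subseteq V_i$ define
$$\Gamma_b(Y)=\{-\infty\}\cup\{\,r(u)-d(u,b),\ \ d(u,b')+d(b',b)\ :\ u\in Y,\ b'\in X_i\,\}.$$
Because queries use rounded records, the extreme value of $x_b$ allowed by the query of $c$ lies in $\Gamma_b(V_c)$. For a condition on the pivot it lies in $\Gamma_b(\{v\})$. A tightened value can thus be found by binary search in $\Gamma_b(V_i)$.

Call a value of $x_b$ *light* if it lies in $\Gamma_b(\Lambda_i)$. There are $O(|\Lambda_i|)$ light values. We create records in two ways.

**Enumerating.** Take a pattern with $p$ primary variables. Designate one of them as *computed*, or two if $p=t+1$. Let each other variable $x_b$ run through $\Gamma_b(V_i)$, except that when $p\geqslant t$ one of them takes only light values.

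If two variables are computed, set the first either to $-\infty$ or to the extreme value allowed by one child's query that does not involve the second. Obtain the last computed variable by tightening. If the resulting vector exists and is feasible, take the record it yields.

We try all patterns and all of these choices. This examines $O(|\Lambda_i|\,n^{t-2})$ vectors.

**Carrying.** Take a record $(O,x,\kappa)$ of the heavy child $h$. At a join node, $x$ is already defined on $X_i$. At a pivot node, let $w$ be the vertex of $B_i\setminus B_h$ and extend $x$ by
$$x_w=\begin{cases}x_v-d(v,w)&\text{if }v\in O,\\ x_v+d(v,w)&\text{if }v\notin O.\end{cases}$$
Let $\gamma_i(x)$ be the sum, over the light children $c$, of the least $\kappa_c$ for which $Q_c(\emptyset,x|_{B_c},\kappa_c)$ holds. Put $\gamma_i(x)=\infty$ if some such $\kappa_c$ does not exist, or if the pivot is a client and $x_v<0$.

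The *carried record* has vector $x|_{B_i}$, cost $\kappa+\gamma_i(x)$, and the set $O$ with $w$ in place of $v$. We discard it if its cost is infinite or a request exceeds its radius. Otherwise it is valid by Lemma 9, where at a pivot node one of $v,w$ is a copy of the other.

▶ **Lemma 10.** *If every child of $i$ has a good record, then enumerating or carrying produces a good record at $i$.*

**Proof.** Consider the pattern of $S^*$, with budgets $\kappa_c=k_c$ and the following roles.

- If $a(b)\in V_c$, then $b$ is supplied by $c$ when $b\in B_c$. Otherwise it copies a vertex of $B_c$ on a shortest path from $a(b)$ to $b$.
- If $a(b)=v$, then $b$ is opened when $b=v$. Otherwise it copies $v$.
- If $a(b)\notin V_i$, then $b$ is requested when $b\in B_i$. Otherwise it copies a vertex of $B_i$ on a shortest path from $a(b)$ to $b$.

By Lemma 8(a), these roles are allowed and $\sigma|_{X_i}$ satisfies the copy equations. The children's good records show that this vector is feasible, and it yields a good record.

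Call a feasible vector for this pattern *good* if it yields a good record. Tightening preserves goodness. Start from $\sigma|_{X_i}$ and distinguish three cases.

*Case 1: $p\leqslant t-1$.* Tighten all variables in turn. The resulting vector is enumerated, with the last variable computed.

*Case 2: $p=t+1$.* The node has a pivot and there are no copies. We first make $x_v$ light. If $v$ is opened or supplied by a light child, tighten it. If it is supplied by $h$, lower it as far as feasibility permits. The query of $h$ does not obstruct this, so the value reached is light. The yielded record does not change.

Now tighten all other variables in turn, and let $x_b$ be the last. Its value is $-\infty$ or the extreme value allowed by the query of one child $c$ with $b\in B_c$. In the first event, choose any $b'\in X_i\setminus\{b,v\}$. In the second, let $b'$ be the vertex of $X_i\setminus B_c$. Again $b'\notin\{b,v\}$, since every child's boundary contains $v$.

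Tighten $x_{b'}$ once more. The resulting vector is enumerated, with $x_b$ and $x_{b'}$ computed and $x_v$ light.

*Case 3: $p=t$.* It suffices to find a good vector with one light primary value, since tightening the other variables then gives an enumerated vector. Such a value is easy to obtain in four situations.

- If $i$ is a leaf, tighten any variable.
- If a variable is opened or supplied by a light child, tighten it.
- If $v$ is supplied by $h$ and has no copy, lower it as in Case 2.
- If $w$ is requested and has no copy, it does not occur in the query of $h$. Tighten it.

Suppose none of these applies. Then every primary vertex is supplied by $h$ or requested, so $O_c=\emptyset$ for all light children.

At a pivot node there is exactly one copy. If $v$ is primary, it is supplied by $h$ and has a copy outside $B_h$, which must be $w$. If $v$ is the copy, then $w$ is requested and has a copy, which must be $v$. At either kind of node, therefore, the pattern is the one used in carrying.

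Let $x$ be the extension of a good record of $h$. It satisfies the copy equations and the query of $h$. It is at least $\sigma$ on supplied variables and at most $\sigma$ on requested ones. If $x$ is feasible, then $\gamma_i(x)\leqslant\sum_{c\ne h}k_c$ and the carried record is good.

Otherwise, raise the requested variables to their $\sigma$-values one at a time. The query of $h$ holds throughout. At the end $x\geqslant\sigma$ on $X_i$, so all other conditions hold too. Stop at the first variable whose increase makes $x$ feasible, and raise it only as far as necessary. The vector is good. The value of that variable is determined by a light child or the pivot, so it is light. ◀

### 4.4 Data structures and running time

By (3), we enumerate $\tilde O(n^{t-1})$ records in total. Carrying each of them explicitly could cost another factor $n$. We avoid this by giving groups of records a common cost increase. A record that exceeds the common increase more than $3t$ times cannot be good, and is deleted. The details are in Appendix B.

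▶ **Lemma 11.** *The dynamic program, with deletion of some records that are not good, can be implemented in $\tilde O(n^{t-1})$ time. A witness of a cheapest root record can be found within the same bound.*

▶ **Theorem 12.** *For every fixed $t\geqslant3$, on graphs of treewidth at most $t$,* GAEM *and $k$-center can be solved in $\tilde O(n^{t-1})$ time, and metric* BCMR *in $\tilde O(n^t)$ time.*

**Proof.** Lemmas 9–11 solve Ball Cover in $\tilde O(n^{t-1})$ time. By Lemma 1, a finite GAEM optimum is one of the $O(n^2)$ numbers $\ell(s,u)+d(u,z)$. Sort these numbers and perform a binary search using Lemma 2. For $k$-center, search the numbers $d(u,z)$. For metric BCMR, solve GAEM for every $s\in V$. ◀

## A Proof of Lemma 6

To *eliminate* a vertex, make its neighbors pairwise adjacent and delete it. A graph has treewidth at most $t$ if all its vertices can be eliminated so that each has at most $t$ neighbors at its turn. We give such an order.

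**Vertices other than ports.** Eliminate all tests and leaves, then all options, and then all guards. Each has at most four neighbors. Two remaining ports are adjacent only if they belong to one selector or occur in one test.

**Adders.** Within an adder, let $l_\lambda$ denote the input port $p$. For every $j$, eliminate:

- $e_j$, with neighbors $h_j,l_j,l_{j+1}$;
- $\bar y_j$, with neighbors $h_j,y_j,y_{j+1}$;
- $h_j$, with neighbors $l_j,l_{j+1},y_j,y_{j+1}$.

Next eliminate $l_0$, with neighbors $l_1,y_0,y_1$. Then, for $j=1,\dots,\lambda-1$, eliminate:

- $l_j$, with neighbors $l_{j+1},y_{j+1},y_j,y_0$;
- $y_j$, with neighbors $l_{j+1},y_{j+1},y_0$.

The adder has become a triangle on its two inputs and its output. No vertex so far had more than $4\leqslant t$ neighbors.

**Chains.** Eliminate each $\bar x_i$. Its neighbors are $x_i$ and the ports $z_{i-1},z_i$ of the balance chain. Every chain is now a path $z_0,\dots,z_t$, with $x_i$ adjacent to $z_{i-1}$ and $z_i$.

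In each chain, first eliminate $z_t$, which has two neighbors. Then eliminate $z_0,\dots,z_{t-2}$ in order. At its turn, $z_i$ has the $i+2\leqslant t$ neighbors $x_1,\dots,x_{i+1},z_{i+1}$. Finally eliminate $z_{t-1}$, whose neighbors are $x_1,\dots,x_t$.

Only the $t$ vertices $x_1,\dots,x_t$ remain, and they can be eliminated in any order. ◀

## B Proof of Lemma 11

At every node we sort the sets $\Gamma_b$ and the sets used for rounding. This takes $O(n^2\log n)$ time in total.

We process one heavy path at a time, after all light subtrees attached to it. Number its nodes $0,1,2,\dots$ from the bottom.

**Storing records.** At each pivot node, let $w$ take over the coordinate of $v$. This arranges the boundary vertices of the path into $t$ *tracks*. For a fixed set $O$ of tracks, carrying shifts a given coordinate by the same amount in every record. We store coordinates relative to the prefix sums of these shifts, so they never need updating.

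By (1), a request that exceeds its radius continues to do so when carried further. For a newly enumerated record, binary search therefore finds the interval of positions during which all its requests are within their radii. Partition this interval into $O(\log n)$ dyadic intervals.

For every dyadic interval $I$ and every $O$, keep a dynamic range tree [10] on the records currently assigned to $I$. It has $t+1$ dimensions, one per track and one for the cost. Costs are stored relative to a common offset. Insertions, deletions and emptiness queries for boxes take $\tilde O(1)$ time. Reporting the records in a box takes $\tilde O(1)$ additional time per record.

**Answering queries.** A rounded offer is at least $y_b$ exactly when the unrounded offer exceeds the largest rounding value below $y_b$. A rounded request is at most $y_b$ exactly when the unrounded request is less than the smallest rounding value above $y_b$. If the rounding value in question does not exist, there is no constraint.

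Each position lies in $O(\log n)$ dyadic intervals. Hence a query $Q_c$ takes $\tilde O(1)$ time. Costs at $c$ are integers of size $O(|V_c|)$, by induction, so binary search also gives $m_c$ and $\gamma_i(x)$ in $\tilde O(1)$ time. At each node we perform the enumeration before advancing the heavy child's records.

**Carrying records.** When a record reaches the end of a dyadic interval, we carry it individually into its next interval, or drop it if there is none. This happens $O(\log n)$ times per record.

It remains to handle the steps inside an interval $I=[\alpha,\omega]$. Put
$$\tau=\sigma_{B_\alpha\cup B_\omega}.$$
Every record assigned to $I$ has $x_b\leqslant\tau(b)$ at all positions of $I$. Indeed, an offer is at most its radius at position $\alpha$, and afterwards decreases by the distance traveled along its track. A request is at most its radius at position $\omega$, and its earlier values are smaller by the distance still to be traveled.

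Now let $\alpha<j\leqslant\omega$ and put $\gamma_j^*=\gamma_j(\tau|_{X_j})$. Since $X_j=B_{j-1}\cup B_j$ and $\gamma_j$ is nonincreasing, every record of $I$ has $\gamma_j(x)\geqslant\gamma_j^*$. If $\gamma_j^*=\infty$, we discard all these records. Otherwise we add $\gamma_j^*$ to the common offset.

The records with $\gamma_j(x)>\gamma_j^*$ need a correction. The function $\gamma_j$ depends only on the light children and the pivot. As a function of the $t$ tracks, it is therefore constant on the cells of a grid with $O(|\Lambda_j|)$ intervals per axis. The cells with $\gamma_j>\gamma_j^*$ form a downward closed set. Fixing intervals on $t-1$ axes and using binary search on the last splits this set into $O(|\Lambda_j|^{t-1})$ disjoint boxes.

We report the records in these boxes and correct their costs, discarding those whose cost becomes infinite. A record reported $3t+1$ times within $I$ is deleted.

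**A deleted record is not good.** Suppose the record had cost $\kappa$ and witness $S$ at position $\alpha$, and is deleted at position $j$. Put $F=\gamma^*_{\alpha+1}+\dots+\gamma^*_j$. Each report added at least 1 beyond the common increase, so its cost is now at least
$$\kappa+F+3t+1.$$

Let $S'$ consist of $S$, $B_\alpha$, $B_\omega$, and witnesses of the light records that attain $\gamma^*_{\alpha+1},\dots,\gamma^*_j$. Then $|S'|\leqslant\kappa+2t+F$.

The set $S\cup B_\alpha$ covers the clients in $V_\alpha$. By the definition of the $\gamma^*$-values, every client $z\in V_j\setminus V_\alpha$ is covered by one of the light witnesses, or has $d(b,z)\leqslant\tau(b)$ for some vertex $b$. In the latter case $B_\alpha\cup B_\omega$ covers it. So $S'$ covers all clients in $V_j$, and Lemma 8(b) gives
$$k_j\leqslant\kappa+F+3t.$$
The record costs more than $k_j$, so it is not good. The induction of Lemma 10 is therefore unaffected by deletions.

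**Total time.** By (3), enumeration and the construction of boxes take
$$\tilde O\Bigl(\sum_i|\Lambda_i|\,n^{t-2}\Bigr)=\tilde O(n^{t-1})$$
time. Each enumerated record is moved or reported $O(t\log n)$ times, which gives the same bound.

To recover a witness, every enumerated record stores its pattern and the child records that answered its queries. For a carried record, we replay the steps since its creation and query the light children again. Their final range trees are still available. Tracing back from the root visits each node once and takes $\tilde O(n)$ time. ◀
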